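\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\title{Prescribing Inner and Outer Invariance Pressure\\for Discrete-Time Control Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract: }The pairs of functionals which occur as outer and inner invariance pressure of a strongly invariant compact set are characterized by explicit conditions. The systems considered are continuous, Lipschitz in the state and in discrete time, the set has finite box dimension, and the control range is a compact connected subset of $\R^m$ with more than one point. Every pair satisfying the conditions is realized by a $C^\infty$ system on $\R^5$. In this class the pressure is never convex in the potential, and along a line of potentials it can have uncountably many points of non-differentiability.

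\section{Introduction}

This paper asks which functionals are invariance pressures. Invariance pressure was introduced by Colonius, Santana and Cossich \cite{CSC}. It is the growth rate of the number of controls needed to keep a set $Q$ invariant, when the controls are weighted by a potential $f$ on the control range $U$. For $f=0$ one recovers invariance entropy, for which we refer to Nair, Evans, Mareels and Moran \cite{NEMM}, Colonius and Kawan \cite{CK} and Kawan \cite{Kawan}. Later work provides bounds and formulas for control sets, in particular of linear systems \cite{CCS1,CCS2,CCS3}. For dimension-like descriptions, and for variational principles relative to a fixed invariant partition, see Zhong and Huang \cite{ZH} and Yang, Chen, Yang and Zhou \cite{YCYZ}.

By \cite[Proposition 13]{CSC}, the inner invariance pressure is monotone in $f$, commutes with the addition of constants and is $1$-Lipschitz. Convexity, which belongs to the corresponding list for topological pressure (Walters \cite[Theorem 9.7]{Walters}), is missing. In fact, for control sets of hyperbolic linear systems one finds the concave functional $h+\min f$, cf. \cite{CCS2}. It is natural to ask for the complete list of properties, and for all relations between inner and outer pressure. We have not found this question in the literature.

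The closest result concerns topological pressure. Kucherenko and Quas \cite{KQ} consider convex Lipschitz functions on $(\alpha,\infty)^m$, $\alpha>0$, whose supporting hyperplanes meet the vertical axis in a bounded subset of $[0,\infty)$. They realize each of them as the pressure function of $m$ suitably constructed potentials on a full shift. In our problem the values at all potentials are prescribed, and the system has to be constructed. For control systems, Yao \cite{Yao} has shown by a continuous-time example that the entropies for exact and for approximate invariance can be finite and different.

Our main result, Theorem \ref{main}, answers the question for strongly invariant compact sets of finite box dimension. It assumes that the discrete-time system is continuous and Lipschitz in the state, and that $U\subset\R^m$ is compact, connected and not a point. Besides the known properties and $P_{out}\le P_{int}$ there are exactly two restrictions. Both pressures satisfy
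\[
0\le P(tf)-tP(f)\le(1-t)\Delta,\qquad 0\le t\le1,
\]
for some constant $\Delta$. Furthermore, the inner pressure of $g$ can hardly exceed that of $f$ if $g\le f$ on a sufficiently dense subset of $U$. Every pair of functionals with these properties comes from a single $C^\infty$ system with $Q=[-1,1]^5$. The construction borrows two ideas: information is measured by the capital of a gambler, as in Kelly \cite{Kelly}, and an infinite code is stored in a frozen coordinate, as in \cite{Yao}.

The paper is organized as follows. Section \ref{S2} derives the restrictions and states the main theorem. Section \ref{S3} constructs the realizing systems. Section \ref{S4} draws conclusions on convexity and on finite-dimensional families of potentials.

\section{Restrictions on the invariance pressure\label{S2}}

In this section we recall the definitions, formulate three conditions on a functional and prove that they are necessary.

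\subsection{Inner and outer invariance pressure}

Throughout, $U\subset\R^m$ is compact and connected and has more than one point. Open sets and balls in $U$ are understood relative to $U$. A subset of $U$ is \emph{$\delta$-dense} if it meets every open ball of radius $\delta$ in $U$. The maximum norm on $C(U,\R)$ is denoted by $\|\cdot\|$. We consider systems
\begin{equation}
x_{j+1}=F(x_j,u_j),\qquad u_j\in U,\label{sys}
\end{equation}
on a metric space $X$, with solutions $\varphi(j,x,\omega)$. The set $Q\subset X$ is always nonempty, compact and \emph{strongly invariant}, that is, every $x\in Q$ admits $u\in U$ with $F(x,u)\in\mathrm{int}Q$.

\begin{definition}\label{Lip}
The pair $(F,Q)$ is of \textbf{Lipschitz type} if $F$ is continuous and there are $\Lambda\ge1$ and $C,d>0$ with the following properties. On some neighborhood of $Q$ all maps $F(\cdot,u)$ have Lipschitz constant $\Lambda$, and for $0<r\le1$ the set $Q$ is covered by at most $Cr^{-d}$ open balls of radius $r$ centered in $Q$.
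\end{definition}

This includes all $C^1$ systems on Euclidean spaces. For $f\in C(U,\R)$, $\omega=(u_0,\dots,u_{n-1})\in U^n$ and $\cS\subset U^n$ write
\[
(S_nf)(\omega)=\sum_{j=0}^{n-1}f(u_j),\qquad a(f,\cS)=\sum_{\omega\in\cS}e^{(S_nf)(\omega)}.
\]
The set $\cS\cS'$ of concatenations satisfies $a(f,\cS\cS')=a(f,\cS)a(f,\cS')$. The set of $q$-fold concatenations of elements of $\cS$ is denoted by $\cS^q$.

A set $\cS\subset U^n$ is \emph{strongly $(n,Q)$-spanning} if every $x\in Q$ admits $\omega\in\cS$ with $\varphi(j,x,\omega)\in\mathrm{int}Q$ for $1\le j\le n$. It is \emph{$(n,Q,N_\eps(Q))$-spanning} if this holds with the open $\eps$-neighborhood $N_\eps(Q)$ in place of $\mathrm{int}Q$. Let $a_n(f,Q)$ and $a_n(\eps,f,Q)$ be the respective infima of $a(f,\cS)$. By compactness, finite sets $\cS$ suffice. The inner and outer invariance pressure are
\begin{align*}
P_{int}(f,Q)&=\lim_{n\to\infty}\frac1n\log a_n(f,Q)=\inf_{n\ge1}\frac1n\log a_n(f,Q),\\
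P_{out}(f,Q)&=\sup_{\eps>0}\,\limsup_{n\to\infty}\frac1n\log a_n(\eps,f,Q).
\end{align*}
The second equality for $P_{int}$ is \cite[Proposition 6]{CSC}. We usually omit the argument $Q$. Both functionals are real-valued, since
\[
\min f\le P_{out}(f)\le P_{int}(f)\le\log a_1(f,Q)<\infty.
\]

\subsection{Three conditions}

Consider the following conditions on a functional $P:C(U,\R)\to\R$.
\begin{itemize}
\item[(P1)] $P(f)\le P(g)$ for $f\le g$, and $P(f+c)=P(f)+c$ for $c\in\R$.
\item[(P2)] There is $\Delta\in[0,\infty)$ such that for all $f$ and all $t\in[0,1]$
\[
0\le P(tf)-tP(f)\le(1-t)\Delta.
\]
\item[(P3)] For all $f$ and $\eps>0$ there is $\delta>0$ such that $P(g)\le P(f)+\eps$ whenever the set $\{u\in U;\ g(u)\le f(u)\}$ is $\delta$-dense.
\end{itemize}

Condition (P1) implies $|P(f)-P(g)|\le\|f-g\|$, and (P2) implies $0\le P(0)\le\Delta$. The left inequality in (P2) is familiar from topological pressure \cite[Theorem 9.7]{Walters}. Note that (P3) imposes no bound on $g$ outside the $\delta$-dense set.

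\begin{example}\label{maxinf}
For a finite nonempty family $\mathcal V$ of nonempty open subsets of $U$ let
\[
M(f)=\max_{V\in\mathcal V}\inf_Vf.
\]
For $h\ge0$ the functional $h+M$ satisfies (P1), and (P2) with $\Delta=h$. To verify (P3), choose in each $V$ a ball on which $f<\inf_Vf+\eps$, and let $\delta$ be the least of the radii. For $\mathcal V=\{U\}$ one obtains $h+\min f$. In contrast, $f\mapsto\max f$ satisfies (P1) and (P2), but not (P3).
\end{example}

\begin{proposition}\label{nec}
If $(F,Q)$ is of Lipschitz type, then $P_{out}$ and $P_{int}$ satisfy (P1) and (P2) with $\Delta=d\log\Lambda$, and $P_{int}$ satisfies (P3).
\end{proposition}

\begin{proof}
Condition (P1) holds since $a(f,\cS)$ is monotone in $f$ and $a(f+c,\cS)=e^{nc}a(f,\cS)$. The left inequality in (P2) follows from $a(f,\cS)^t\le a(tf,\cS)$.

For the right inequality we adapt the covering argument of \cite{CK}. Let $Y$ be a subset of the neighborhood in Definition \ref{Lip} and let $0<r\le1$. Suppose that $\cS\subset U^n$ contains, for every $x\in Q$, a control $\omega$ such that the open $r$-balls around $\varphi(j,x,\omega)$, $1\le j\le n$, lie in $Y$. By induction on $j$, this control also keeps in $Y$ every point of $Q$ at distance less than $r\Lambda^{-n}$ from $x$. Hence a subset $\cS'\subset\cS$ with at most $C(\Lambda^n/r)^d$ elements suffices to keep all points of $Q$ in $Y$ at the times $1,\dots,n$. H\"older's inequality gives
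\begin{equation}
a(tf,\cS')\le\left(C(\Lambda^n/r)^d\right)^{1-t}a(f,\cS)^t.\label{holder}
\end{equation}
For small $\eps$ this applies to every $(n,Q,N_\eps(Q))$-spanning set, with $r=\eps$ and $Y=N_{2\eps}(Q)$. Thus
\[
a_n(2\eps,tf,Q)\le\left(C(\Lambda^n/\eps)^d\right)^{1-t}a_n(\eps,f,Q)^t,
\]
which proves (P2) for $P_{out}$.

Now let $\cS$ be a finite strongly $(n,Q)$-spanning set. Shrinking the associated open cover of $Q$, we find compact sets $K_\omega$, $\omega\in\cS$, which cover $Q$ and satisfy $\varphi(j,K_\omega,\omega)\subset\mathrm{int}Q$ for $1\le j\le n$. For some $r\in(0,1]$ the $r$-neighborhoods of these finitely many compact images lie in $\mathrm{int}Q$. Therefore (\ref{holder}) applies to $\cS^q\subset U^{qn}$ with $Y=\mathrm{int}Q$ and with $r$ independent of $q$. For $q\to\infty$ we obtain
\[
P_{int}(tf)\le(1-t)d\log\Lambda+\frac tn\log a(f,\cS).
\]
The infimum over $n$ and $\cS$ yields (P2) for $P_{int}$.

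For (P3), choose $n$ and $\cS$ with $\frac1n\log a(f,\cS)\le P_{int}(f)+\eps/2$. By continuity of $F$ and compactness there is $\delta>0$ such that $\varphi(j,K_\omega,\omega')\subset\mathrm{int}Q$, $1\le j\le n$, whenever $\omega\in\cS$ and each entry of $\omega'\in U^n$ differs by less than $\delta$ from that of $\omega$. We may assume that $|f(u)-f(u')|\le\eps/2$ for $|u-u'|<\delta$. If $\{g\le f\}$ is $\delta$-dense, replace every $\omega\in\cS$ by such an $\omega'$ with entries in $\{g\le f\}$. This gives a strongly $(n,Q)$-spanning set $\cS'$ with $a(g,\cS')\le e^{n\eps/2}a(f,\cS)$. Hence $P_{int}(g)\le P_{int}(f)+\eps$.
\end{proof}

\medskip
The main theorem states that there are no further restrictions.

\begin{theorem}\label{main}
Let $U\subset\R^m$ be compact and connected with more than one point. For $P^-,P^+:C(U,\R)\to\R$ the following are equivalent:

(i) There are a system (\ref{sys}) and a strongly invariant compact set $Q$ such that $(F,Q)$ is of Lipschitz type and
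\[
P_{out}(f,Q)=P^-(f),\qquad P_{int}(f,Q)=P^+(f)\qquad\text{for all }f\in C(U,\R).
\]

(ii) Assertion (i) holds with $X=\R^5$, $Q=[-1,1]^5$ and $F$ the restriction of a $C^\infty$ map $\R^5\times\R^m\to\R^5$.

(iii) $P^-\le P^+$, both functionals satisfy (P1) and (P2), and $P^+$ satisfies (P3).
\end{theorem}

In particular, every functional with (P1)--(P3) is both the inner and the outer invariance pressure of one smooth system. Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{nec}.

\section{Realization by smooth systems\label{S3}}

In this section we prove that (iii) implies (ii). Fix $P^-,P^+$ as in (iii), a constant $\Delta$ for which both satisfy (P2), and an integer $L$ with
\[
\ell:=\log L>\Delta+1.
\]
Smooth always means $C^\infty$.

The idea is as follows. One coordinate of the system produces a sequence of symbols from $\{1,\dots,L\}$, and another one selects a potential $g$. The controller receives the amount $g(u)$ for using the value $u$, and the amount $\ell$ for every symbol which it guesses correctly. Each guess multiplies the number of required controls by $L$. If the balance has to stay bounded below, then $g$ has nonnegative pressure. The task is to enforce this while leaving the controller enough freedom for all other potentials.

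\subsection{Schedules}

We begin with a separation argument, which uses both inequalities in (P2).

\begin{lemma}\label{sep}
Let $P\in\{P^-,P^+\}$ and $P(g)\ge0$. Let $K\subset\R^2$ be nonempty and compact. Suppose that $P(tg+c)<0$ whenever $t\ge0$ and $c\in\R$ satisfy $ty_2+c<y_1$ for all $y\in K$. Then there are $y',y''\in K$, $p\in[0,1]$ and $h\in[0,\Delta]$ with
\[
py_1'+(1-p)y_1''+h\le0\le py_2'+(1-p)y_2''+h.
\]
\end{lemma}

\begin{proof}
Suppose that the compact convex set $\mathrm{conv}K+\{(h,h);\ 0\le h\le\Delta\}$ misses the closed cone $\{y;\ y_1\le0\le y_2\}$. Strict separation gives $\lambda_1,\lambda_2\ge0$ with $\lambda_2(y_2+h)<\lambda_1(y_1+h)$ for all $y\in K$ and $h\in[0,\Delta]$. By compactness we may increase $\lambda_1$ slightly, so that $\lambda_1>0$. With $t=\lambda_2/\lambda_1$ the hypothesis yields
\[
P(tg)+(t-1)h<0\qquad\text{for all }h\in[0,\Delta].
\]
If $t\le1$, this contradicts $P(tg)\ge tP(g)\ge0$. If $t>1$, then (P2) for the potential $tg$ and the factor $1/t$ gives $P(tg)+(t-1)\Delta\ge tP(g)\ge0$, again a contradiction.

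Hence $y_1+h\le0\le y_2+h$ for some $y\in\mathrm{conv}K$ and $h\in[0,\Delta]$. Increasing $y_2$, we may assume that $y$ is a boundary point of $\mathrm{conv}K$. Then $y$ lies on a supporting line, so it is a convex combination of two points of $K$.
\end{proof}

\medskip
Next we fix a finite cover $\mathcal B$ of $U$ by nonempty open sets such that
\begin{equation}
P^+(g)\ge0\quad\Longrightarrow\quad\inf_Bg+\ell\ge0\ \text{ for some }B\in\mathcal B.\label{hub}
\end{equation}
It suffices that the diameters are less than the number $\delta$ given by (P3) for $f=-\ell$ and $\eps=1$. In fact, if $g<-\ell$ somewhere in each $B$, then $P^+(g)\le P^+(0)-\ell+1<0$.

\begin{definition}
Let $B\in\mathcal B$, let $V',V''\subset U$ be nonempty, and let $n\ge1$ and $n_1,n_2\in\{0,\dots,n\}$. For $r=1,\dots,n$ form the pair consisting of the set $V'$ (if $r\le n_1$) or $V''$ (if $r>n_1$) and the number
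\[
\lceil rn_2/n\rceil-\lceil(r-1)n_2/n\rceil\in\{0,1\}.
\]
Insert the pair $(B,1)$ in front of the first $n_1$ pairs, and again in front of the remaining $n-n_1$ pairs. The resulting sequence $\sigma=(V_j,b_j)_{j=0}^{N-1}$ is a \textbf{schedule} of length $N=n+2$. It consists of two \textbf{halves}, each beginning with $(B,1)$. It is \textbf{open} if $V'$ and $V''$ are open.
\end{definition}

The entry $(V_j,b_j)$ asks for a control value in $V_j$ and, if $b_j=1$, for a guess. The \emph{$f$-cost} and the \emph{$g$-balances} of $\sigma$ are
\[
c(f,\sigma)=\sum_{j<N}\Big(\sup_{V_j}f+b_j\ell\Big)\quad\text{and}\quad\sum_{j<r}\Big(\inf_{V_j}g+b_j\ell\Big),\quad0\le r\le N.
\]
We call $\sigma$ \emph{$g$-safe} if all its $g$-balances are nonnegative.

\begin{proposition}\label{sched}
(i) If $P^+(f)<0$, there is a finite set $\Sigma$ of open schedules of equal length such that $2\sum_{\sigma\in\Sigma}e^{c(f,\sigma)}<1$ and $\Sigma$ contains a $g$-safe schedule for every $g$ with $P^+(g)\ge0$.

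(ii) If $P^-(f)\le0\le P^-(g)$, then for every $n\ge1$ there is a schedule of length $n+2$ with $f$-cost at most $4\|f\|+3\ell$ and with all $g$-balances at least $-2\|g\|$.
\end{proposition}

\begin{proof}
Suppose first that nonempty sets $V',V''$ and numbers $p\in[0,1]$, $h\in[0,\Delta]$, $\eps\ge0$ satisfy
\begin{equation}
p\sup_{V'}f+(1-p)\sup_{V''}f+h\le-\eps,\qquad p\inf_{V'}g+(1-p)\inf_{V''}g+h\ge0.\label{two}
\end{equation}
We may assume $\inf_{V'}g\ge\inf_{V''}g$. Given $n$ and $B$, form the schedule $\sigma$ with $n_1=\lceil pn\rceil$ and $n_2=\lceil nh/\ell\rceil$. Along the $n$ original pairs the infima of $g$ are nonincreasing and have mean at least $-h$. So the first $r$ of them add up to at least $-rh$, while the first $r$ attached numbers add up to $\lceil rn_2/n\rceil\ge rh/\ell$. Taking into account the two inserted pairs and the rounding, we get
\begin{equation}
c(f,\sigma)\le4\|f\|+3\ell-n\eps,\label{cost}
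\end{equation}
and all $g$-balances are at least $2\min\{0,\inf_Bg+\ell\}$.

(i) Choose $\eps>0$ with $P^+(f)+3\eps<0$, and take $\delta$ from (P3) for $f+2\eps$ and $\eps$. Let $\mathcal V$ be a finite cover of $U$ by nonempty open sets of diameter less than $\delta$ on which $f$ oscillates by at most $\eps$. For $g$ with $P^+(g)\ge0$ put
\[
K=\Big\{\Big(\sup_Vf+\eps,\ \inf_Vg\Big);\ V\in\mathcal V\Big\}.
\]
If $t\ge0$ and $ty_2+c<y_1$ on $K$, then every $V$ contains a point where $tg+c\le f+2\eps$. Hence $P^+(tg+c)\le P^+(f)+3\eps<0$. Lemma \ref{sep} gives (\ref{two}) with $V',V''\in\mathcal V$. With $B$ from (\ref{hub}), the schedule $\sigma$ is $g$-safe. For fixed $n$ and varying $g$, at most $\#\mathcal B\,(\#\mathcal V)^2(n+1)^2$ schedules arise in this way. By (\ref{cost}) they form the required set $\Sigma$ if $n$ is large.

(ii) Let $K=\{(f(u),g(u));\ u\in U\}$. If $tg+c<f$ on $U$, then $P^-(tg+c)<P^-(f)\le0$ by (P1) and compactness. Lemma \ref{sep} gives (\ref{two}) with $\eps=0$ and one-point sets $V',V''$. Any $B\in\mathcal B$ will do.
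\end{proof}

\subsection{The base system}

The first three coordinates are a label $\theta$, a source of symbols $x$ and a memory $z$.

\medskip
\textbf{The symbols.} Choose pairwise disjoint compact intervals $A_1,\dots,A_L\subset[-\frac12,\frac12]$ and a smooth map $T:\R\to(-1,1)$ which maps each of them affinely onto $[-\frac12,\frac12]$. For every word $(\alpha_0,\dots,\alpha_{n-1})$ in $\{1,\dots,L\}$ there is a point $x$ with $T^jx\in A_{\alpha_j}$ for $j<n$. Take smooth functions $\phi_\alpha:\R\to[0,1]$ with pairwise disjoint supports and $\phi_\alpha=1$ on $A_\alpha$. Put $\psi_0=1$, $O_0=\R$ and, for $\beta=1,\dots,L$,
\[
\psi_\beta=L\Big(1-\sum_{\alpha\ne\beta}\phi_\alpha\Big),\qquad O_\beta=\R\setminus\bigcup_{\alpha\ne\beta}\mathrm{supp}\,\phi_\alpha.
\]
The open sets $O_1,\dots,O_L$ cover $\R$. The function $\psi_\beta$ is the payoff for the guess $\beta$, where $\beta=0$ means that no guess is made.

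\medskip
\textbf{The memory.} Choose pairwise disjoint compact intervals $Y_0,\dots,Y_L\subset[\frac14,\frac12]$ and an odd smooth map $R:\R\to(-1,1)$ which maps each of them affinely onto $[\frac14,\frac34]$. Take smooth functions $\tilde\phi_\beta:\R\to[0,1]$ with pairwise disjoint supports and $\tilde\phi_\beta=1$ on $Y_\beta\cup(-Y_\beta)$. Then
\[
\Psi(x,z)=\sum_{\beta=0}^L\tilde\phi_\beta(z)\psi_\beta(x)\in[0,L]
\]
has the following properties.
\begin{itemize}
\item[($\Psi$1)] If $|z|\in Y_\beta$ and $x\in O_\beta$, then $\Psi(x,z)=1$ for $\beta=0$ and $\Psi(x,z)=L$ for $\beta\ge1$.
\item[($\Psi$2)] For every $z$, the function $\Psi(\cdot,z)$ is constant on each $A_\alpha$, and the mean of these $L$ constants is at most $1$.
\end{itemize}

The set $U$ has no isolated points, and each of its nonempty open subsets contains a compact connected set with more than one point (Nadler \cite[Corollary 5.5]{Nadler}). Hence there are pairwise disjoint sets $C_{B,s}\subset B$ of this kind, for $B\in\mathcal B$ and $s=\pm1$. Choose smooth functions $\chi_1,\chi_{-1}:\R^m\to[0,1]$ with disjoint supports and $\chi_s=1$ on all $C_{B,s}$. Choose a smooth $\kappa:\R^m\to[-\frac12,\frac12]$ which takes on each $C_{B,s}$ the values $\pm\frac12$, hence all values in between. Let $\lambda:\R\to[0,1]$ be smooth with $\lambda=0$ on $(-\infty,-\frac14]$ and $\lambda=1$ on $[0,\infty)$. Define
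\[
H(z,u)=R(z)+\big(\lambda(z)\chi_1(u)+\lambda(-z)\chi_{-1}(u)\big)\big(\kappa(u)-R(z)\big).
\]
This is a convex combination of $R(z)$ and $\kappa(u)$, so $|H|<1$. For $s=\pm1$,
\begin{align}
H(z,u)&=\kappa(u)&&\text{if }sz\ge0\text{ and }u\in C_{B,s},\label{write}\\
H(z,u)&=R(z)&&\text{if }sz\ge\tfrac14\text{ and }\chi_s(u)=0.\label{read}
\end{align}

A \emph{program} $\pi$ over a schedule $\sigma=(V_j,b_j)_{j<N}$ is a choice of $\beta_j\in\{0,\dots,L\}$, $j<N$, with $\beta_j=0$ if and only if $b_j=0$. It \emph{fits} $x\in\R$ if $T^jx\in O_{\beta_j}$ for all $j<N$. For all $\sigma$ and $x$, some program over $\sigma$ fits $x$.

\begin{lemma}\label{steer}
For every countable family of programs $\pi$ there are pairwise disjoint open intervals $Z_{\pi,j}\subset Y_{\beta_j}\cup(-Y_{\beta_j})$ and controls $\omega_{\pi,s}\in V_0\times\dots\times V_{N-1}$, $s=\pm1$, with the following property. If $sz_0\ge0$, then the solution of $z_{j+1}=H(z_j,u_j)$ under $\omega_{\pi,s}$ satisfies $z_{j+1}\in Z_{\pi,j}$ for all $j<N$.
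\end{lemma}

\begin{proof}
Assign pairwise disjoint nonempty open intervals $J\subset(\frac12,\frac34)$ to the halves of all programs. Consider a half with indices $j_0,\dots,j_1$. Pick $v\in V'$ if it is a first half and $v\in V''$ otherwise, and a sign $s'$ with $\chi_{s'}(v)=0$. Put
\[
J_{j_1+1}=J,\qquad J_j=\big(R|_{Y_{\beta_j}}\big)^{-1}(J_{j+1}),\qquad Z_{\pi,j}=s'J_j\qquad(j_0\le j\le j_1).
\]
The $R$-orbit of a point of $J_j$ leaves $[\frac14,\frac12]$ for the first time after $j_1+1-j$ steps, and it then lies in $J$. So the point determines the half and the index $j$, which proves disjointness.

At the index $j_0$ use a value $u\in C_{B,s}$ with $\kappa(u)\in Z_{\pi,j_0}$. For a second half, $s$ is replaced here by the sign $s'$ of the first half. At the other indices use $v$. The assertion follows from (\ref{write}) and (\ref{read}), since $R$ is odd.
\end{proof}

\medskip
There are $L^{b_0+\dots+b_{N-1}}$ programs over $\sigma$. Hence the set $\cS_\sigma$ of the associated controls $\omega_{\pi,s}$ satisfies
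\begin{equation}
a(f,\cS_\sigma)\le2e^{c(f,\sigma)}.\label{weight}
\end{equation}

\textbf{The labels.} The sets $\{P^+<0\}$ and $\{P^+>0\}$ are open in $C(U,\R)$. Let $(f_i)_{i\ge1}$ be dense in the first one, and let $(g_k)_{k\ge1}$ be a sequence of polynomials which is dense in the second one. Then every $g$ with $P^+(g)>0$ is the limit of a subsequence of $(g_k)$. Let $\Sigma_i$ be the set given by Proposition \ref{sched}(i) for $f_i$, and let $N_i$ be the length of its schedules. For all $i,k$ choose a $g_k$-safe schedule $\sigma_i(k)\in\Sigma_i$.

\begin{lemma}\label{label}
There are pairwise disjoint compact intervals $I_k\subset(-\frac12,\frac12)$ of positive length and, for each $i$, an open cover $(E_{i,\sigma})_{\sigma\in\Sigma_i}$ of $\R$ such that $E_{i,\sigma}\supset\R\setminus[-\frac12,\frac12]$ and $E_{i,\sigma}\cap I_k=\varnothing$ for $\sigma\ne\sigma_i(k)$.
\end{lemma}

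\begin{proof}
Identify the product space $\prod_i\Sigma_i$ homeomorphically with a compact nowhere dense set $\Pi\subset(-\frac12,\frac12)$. Choose successively disjoint intervals $I_k\subset(-\frac12,\frac12)\setminus\Pi$ in the $1/k$-neighborhood of the point $(\sigma_i(k))_i\in\Pi$. For fixed $i$ the finitely many sets
\[
\{\theta\in\Pi;\ \text{the $i$th component of $\theta$ is }\sigma\}\ \cup\bigcup_{k:\,\sigma_i(k)=\sigma}I_k,\qquad\sigma\in\Sigma_i,
\]
are closed and pairwise disjoint. Let $E_{i,\sigma}$ be the complement of the union of those which belong to schedules other than $\sigma$.
\end{proof}

\medskip
Let $\Theta:\R\to(-1,1)$ be smooth, odd and strictly increasing, equal to the identity on $[-\frac12,\frac12]$, and such that $\Theta(w)\le w$ for $w\ge0$. It maps each $E_{i,\sigma}$ into itself. The \emph{base system} has the state $\xi=(\theta,x,z)\in\R^3$ and is given by
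\[
(\theta,x,z)\mapsto\big(\Theta(\theta),T(x),H(z,u)\big).
\]
A pair $(\xi_j,u_j)$ along a trajectory is called a \emph{step}.

Apply Lemma \ref{steer} to the programs over all schedules in the disjoint union of the $\Sigma_i$, and put $\cS_i=\bigcup_{\sigma\in\Sigma_i}\cS_\sigma\subset U^{N_i}$. By (\ref{weight}),
\begin{equation}
a(f_i,\cS_i)<1.\label{small}
\end{equation}
For a program $\pi$ over $\sigma\in\Sigma_i$ and $j<N_i$, let $W_{\pi,j}$ be the set of all $(\theta,x,z,u)\in\R^3\times U$ with
\[
\theta\in E_{i,\sigma},\quad x\in O_{\beta_j},\quad u\in V_j,\quad H(z,u)\in Z_{\pi,j},\quad\text{and }z\in Z_{\pi,j-1}\text{ if }j\ge1.
\]
These sets are open in $\R^3\times U$ and pairwise disjoint. Their elements are called \emph{legal} steps. Every open subset of a Euclidean space is the positivity set of a smooth function with values in $[0,1]$. So there is a smooth $G:\R^3\times\R^m\to[0,1]$ such that a step is legal if and only if $G(\xi,u)>0$.

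A \emph{run} is a sequence of consecutive steps lying in $W_{\pi,0},\dots,W_{\pi,r-1}$, respectively, for some $\pi$ and $r$. Finally, define the smooth functions
\[
\gamma_k(\xi,u)=g_k(u)+\log\Big(\frac1k+\Psi\big(x,H(z,u)\big)\Big)
\]
and the constants $\Gamma_k=\sup_{\R^3\times U}|\gamma_k|<\infty$ and $\zeta_k=\log(1+\frac1{kL})>0$.

\begin{lemma}\label{base}
The base system has the following properties.

(i) A finite sequence of consecutive legal steps consists of an initial piece followed by runs. The initial piece belongs to one program and is not longer than that program. It is empty if the sequence starts with $z=0$.

(ii) Along a run of $r$ steps with $\theta\in I_k$, the sum of $\gamma_k$ is at least $r\zeta_k$.

(iii) For each $i$ there is $\mu_i>0$ such that, from every $\xi\in[-1,1]^3$, some control in $\cS_i$ produces a run of $N_i$ steps on which $G\ge\mu_i$.

(iv) Let $\theta,c\in\R$, $k\ge1$ and $\cS\subset U^n$. Suppose that for every $x\in[-1,1]$ some $\omega\in\cS$ produces, from $(\theta,x,0)$, a trajectory along which the sum of $\gamma_k$ is at least $-c$. Then $a(g_k,\cS)\ge e^{-c}(1+1/k)^{-n}$.
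\end{lemma}

\begin{proof}
(i) If a step in $W_{\pi,j}$, $j\ge1$, is preceded by a legal step, then the latter lies in $W_{\pi,j-1}$, because the intervals $Z_{\pi,j}$ are disjoint. Now cut the sequence in front of every step with $j=0$. The last assertion holds since no $Z_{\pi,j}$ contains $0$.

(ii) By Lemma \ref{label} the underlying schedule is some $\sigma_i(k)$, hence $g_k$-safe. By ($\Psi$1), $\gamma_k\ge\inf_{V_j}g_k+b_j\ell+\zeta_k$ on $W_{\pi,j}$.

(iii) Choose $\sigma\in\Sigma_i$ with $\theta\in E_{i,\sigma}$, a program $\pi$ over $\sigma$ which fits $x$, and $s$ with $sz\ge0$. Then $\omega_{\pi,s}$ produces a run of $N_i$ steps. The same control does so from all points of a neighborhood of $\xi$, with a positive lower bound for $G$. Finitely many of these neighborhoods cover $[-1,1]^3$.

(iv) For each of the $L^n$ words $(\alpha_j)$ choose $x$ with $T^jx\in A_{\alpha_j}$, $j<n$. For fixed $\omega$ the sequence $(z_j)$ does not depend on $x$. By ($\Psi$2), the mean over the chosen points of
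\[
\exp\sum_{j<n}\gamma_k(\xi_j,u_j)=e^{(S_ng_k)(\omega)}\prod_{j<n}\Big(\frac1k+\Psi(T^jx,z_{j+1})\Big)
\]
is at most $e^{(S_ng_k)(\omega)}(1+1/k)^n$. On the other hand, for each $x$ the sum of the left-hand sides over $\omega\in\cS$ is at least $e^{-c}$.
\end{proof}

\subsection{Proof of the main theorem}

Two coordinates are added. The coordinate $w$ records the debt of the controller, and the coordinate $y$ decides whether the state lies in $Q$.

Choose smooth functions $\rho_k,\tilde\rho_k:\R\to[0,1]$ supported in $I_k$ such that $\rho_k=1$ on $\mathrm{supp}\,\tilde\rho_k$ and $\tilde\rho_k(\theta_k)=1$ at some point $\theta_k$. Let $\nu:\R\to[0,1]$ be smooth with $\nu=0$ on $(-\infty,\frac18]$ and $\nu=1$ on $[\frac14,\infty)$. With $\mathcal K=\{k;\ P^-(g_k)>0\}$ put
\[
D(\theta,w)=\nu(w)\sum_{k\in\mathcal K}\tau_k\tilde\rho_k(\theta),\qquad\gamma(\xi,u)=\sum_{k\in\mathcal K}\eta_k\rho_k(\theta)\gamma_k(\xi,u).
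\]
The positive constants $\tau_k$ and $\eta_k$ are chosen in this order. First take $\tau_k<\mu_1$ so small that $\tau_k\tilde\rho_k$ has $C^k$-norm at most $2^{-k}$. In particular, $\tau_k\to0$. The compact set
\[
\{(\xi,u)\in[-1,1]^3\times U;\ G(\xi,u)\ge\tau_k/2\}
\]
is covered by the disjoint open sets $W_{\pi,j}$, so it meets only finitely many of them. Let $\bar N_k$ bound the lengths of the corresponding programs. Then take $\eta_k$ so small that
\begin{equation}
\eta_k(\bar N_k+1)\Gamma_k\le\log2\label{eta}
\end{equation}
and that $\eta_k\rho_k\gamma_k$ has $C^k$-norm at most $2^{-k}$ on the ball of radius $k$ around $0\in\R^{3+m}$. Thus $D$ and $\gamma$ are smooth. Let $Q=[-1,1]^5$ and
\[
F\big((\theta,x,z,w,y),u\big)=\Big(\Theta(\theta),\,T(x),\,H(z,u),\,\Theta\big(we^{-\gamma(\xi,u)}\big),\,1+D(\theta,w)-G(\xi,u)\Big).
\]

\begin{proof}[Proof of Theorem \ref{main}]
We show that this system satisfies (ii). The first four components of $F$ lie in $(-1,1)$ and the last one is nonnegative. Hence, at every step,
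\begin{equation}
F\in\mathrm{int}Q\iff D<G,\qquad\qquad F\in N_\eps(Q)\iff D<G+\eps.\label{crit}
\end{equation}
A state has \emph{type} $k\in\mathcal K$ if $\tilde\rho_k(\theta)>0$. All other states have type $0$, and we put $\tau_0=0$. The type $k$ is constant along trajectories, and $D\le\tau_k$. For type $k\in\mathcal K$ one has $\gamma=\eta_k\gamma_k$, so the positive part of $w$ satisfies
\begin{equation}
w_r^+\le w_0^+\exp\Big(-\eta_k\sum_{j<r}\gamma_k(\xi_j,u_j)\Big).\label{debt}
\end{equation}

\underline{Step 1:} For every $c>0$ there is $r\in\N$ with the following property. From each state in $Q$ some control in $\cS_1^r$ keeps the trajectory in $\mathrm{int}Q$ at the times $1,\dots,rN_1$ and, if the type $k$ satisfies $\tau_k\ge c$, ends with
\begin{equation}
w\le\tfrac18e^{-2\eta_k\|g_k\|}.\label{prep}
\end{equation}
In fact, apply Lemma \ref{base}(iii) $r$ times with $i=1$. Then $D<\mu_1\le G$ at all steps. For type $k\in\mathcal K$, Lemma \ref{base}(ii) and (\ref{debt}) give $w\le\exp(-\eta_k\zeta_krN_1)$ at the end. Since only finitely many $k$ satisfy $\tau_k\ge c$, a sufficiently large $r$ works. In particular, $Q$ is strongly invariant. So $P_{int}$ and $P_{out}$ are defined and satisfy (P1).

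\underline{Step 2:} We show $P_{int}\le P^+$. Fix $i$. Apply Step 1 with $c=\mu_i$, and then Lemma \ref{base}(iii) $q$ times with this $i$. If the type $k$ satisfies $\tau_k<\mu_i$, then $D<G$ along these $q$ runs. Otherwise (\ref{prep}), (\ref{debt}) and Lemma \ref{base}(ii) show that $w\le\frac18$ along them, so $D=0<G$. Hence $\cS_1^r\cS_i^q$ is strongly $(rN_1+qN_i,Q)$-spanning. By (\ref{small}), $a(f_i,\cS_1^r\cS_i^q)$ is bounded in $q$, and therefore $P_{int}(f_i)\le0$. By continuity $P_{int}\le0$ on $\{P^+<0\}$, and adding constants gives $P_{int}\le P^+$.

\underline{Step 3:} We show $P_{int}\ge P^+$. Suppose that a trajectory from $(\theta_k,x,0,0,0)$ stays in $\mathrm{int}Q$ at the times $1,\dots,n$. By (\ref{crit}) all its steps are legal. By Lemma \ref{base}(i) and (ii) the sum of $\gamma_k$ along it is nonnegative. Lemma \ref{base}(iv) now gives $P_{int}(g_k)\ge-\log(1+1/k)$. Passing to subsequences of $(g_k)$ we find $P_{int}\ge0$ on $\{P^+>0\}$, hence $P_{int}\ge P^+$.

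\underline{Step 4:} We show $P_{out}\le P^-$. It suffices to consider $f$ with $P^-(f)=0$. Then $\min f\le P^-(f)-P^-(0)\le0$. Fix $\eps>0$ and apply Step 1 with $c=\eps$. We continue the trajectories by $n+2$ steps, where $n\ge1$.

If the type $k$ satisfies $\tau_k<\eps$, then by (\ref{crit}) every continuation stays in $N_\eps(Q)$. Here we use a constant control whose value minimizes $f$.

For each of the finitely many $k\in\mathcal K$ with $\tau_k\ge\eps$, take the schedule $\sigma$ of length $n+2$ given by Proposition \ref{sched}(ii) for $f$ and $g_k$. Apply Lemma \ref{steer} anew, to the programs over $\sigma$ alone. Continue with $\omega_{\pi,s}\in\cS_\sigma$, where $\pi$ fits the current $x$ and $sz\ge0$ for the current $z$. These steps need not be legal. However, ($\Psi$1) gives $\gamma_k\ge\inf_{V_j}g_k+b_j\ell$ at the step with index $j$, so all partial sums of $\gamma_k$ are at least $-2\|g_k\|$. By (\ref{debt}) and (\ref{prep}) we have $w\le\frac18$, hence $D=0$, throughout. Thus the trajectory stays in $N_\eps(Q)$.

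Together these controls form an $(rN_1+n+2,Q,N_\eps(Q))$-spanning set. By (\ref{weight}),
\[
a_{rN_1+n+2}(\eps,f,Q)\le a(f,\cS_1^r)\Big(1+2e^{4\|f\|+3\ell}\,\#\{k\in\mathcal K;\ \tau_k\ge\eps\}\Big).
\]
The right-hand side does not depend on $n$. Since $\eps$ is arbitrary, $P_{out}(f)\le0$.

\underline{Step 5:} We show $P_{out}\ge P^-$. Let $k\in\mathcal K$ and $\eps=\tau_k/2$. Consider a trajectory from $(\theta_k,x,0,\frac14,0)\in Q$ which stays in $N_\eps(Q)$ up to time $n$, and put $s_r=\sum_{j<r}\gamma_k(\xi_j,u_j)$. We claim that for $0\le r\le n$
\begin{equation}
s_r\ge-(\bar N_k+1)\Gamma_k\qquad\text{and}\qquad w_r=\tfrac14e^{-\eta_ks_r}.\label{claim}
\end{equation}
This is clear for $r=0$. Suppose that it holds up to some $r<n$, and let $q\le r$ be the last index with $s_q\ge0$. For $q<j\le r$ we have $w_j>\frac14$, so $D(\theta_k,w_j)=\tau_k$, and (\ref{crit}) gives $G(\xi_j,u_j)>\tau_k/2$. Hence these steps are legal and belong to programs of length at most $\bar N_k$. By Lemma \ref{base}(i) and (ii), the sum of $\gamma_k$ over them is at least $-\bar N_k\Gamma_k$. The step with index $q$ contributes at least $-\Gamma_k$. This proves the inequality in (\ref{claim}) for $r+1$. By (\ref{eta}) the number $\frac14e^{-\eta_ks_{r+1}}$ lies in $(0,\frac12]$, where $\Theta$ is the identity. So it equals $w_{r+1}$, and the claim follows.

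Now Lemma \ref{base}(iv) with $c=(\bar N_k+1)\Gamma_k$ gives $P_{out}(g_k)\ge-\log(1+1/k)$ for $k\in\mathcal K$. Since $P^-\le P^+$, the set $\{P^->0\}$ is an open subset of $\{P^+>0\}$. Each of its elements is therefore the limit of a subsequence of $(g_k)_{k\in\mathcal K}$. Hence $P_{out}\ge0$ on $\{P^->0\}$, which gives $P_{out}\ge P^-$ and completes the proof.
\end{proof}

\section{The shape of the invariance pressure\label{S4}}

In this section we compare the result with the situation for topological pressure. The latter is convex, since it is a supremum of affine functionals. Condition (P3) excludes this for every system in our class.

\begin{corollary}
Let $(F,Q)$ be of Lipschitz type. For all $f\in C(U,\R)$ and $r,\eps>0$ there is $g$ with $\|g\|\le r$ and
\[
\max\{P_{int}(f+g),P_{int}(f-g)\}\le P_{int}(f)-r+\eps.
\]
Hence $P_{int}$ is not convex on any ball. Neither $P_{int}$ nor $P_{out}$ has an affine minorant, and $P_{out}$ is not convex.
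\end{corollary}

\begin{proof}
Take $\delta$ from (P3) for $f-r$ and $\eps$. Since $U$ has no isolated points, it contains two disjoint finite $\delta$-dense sets. Choose $g$ with $\|g\|\le r$ which equals $r$ on one of them and $-r$ on the other. Then (P3) gives the inequality, and for $\eps<r$ it rules out convexity. An affine minorant $A$ of $P_{int}$ would satisfy
\[
A(f)=\tfrac12\big(A(f+g)+A(f-g)\big)\le P_{int}(f)-r+\eps
\]
for every $r$, which is impossible. Since $P_{out}\le P_{int}$, the functional $P_{out}$ has no affine minorant either. A continuous convex functional would have one by the Hahn--Banach theorem.
\end{proof}

\medskip
Thus neither pressure has the form $\sup_\mu\{h(\mu)+\int f\,d\mu\}$, where $\mu$ ranges over measures on $U$ and $h$ does not depend on $f$. This does not affect the pressures relative to a fixed invariant partition.

The next corollary is the counterpart of the theorem of Kucherenko and Quas \cite{KQ}. For differentiable $p$, its condition (iii) says that the intercepts $p(v)-\langle v,\nabla p(v)\rangle$ lie in $[0,\Delta]$. So their condition on the intercepts remains, while convexity disappears.

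\begin{corollary}\label{family}
Let $U$ be the closed unit ball of $\R^m$ and put $l_v(u)=\langle v,u\rangle$ for $v\in\R^m$. For a function $p:\R^m\to\R$ with Lipschitz constant $\lambda_0<1$ the following are equivalent:

(i) Some pair $(F,Q)$ of Lipschitz type satisfies $P_{int}(l_v)=p(v)$ for all $v$.

(ii) Some $C^\infty$ system on $\R^5$, with $Q=[-1,1]^5$ strongly invariant, satisfies $P_{int}(l_v)=P_{out}(l_v)=p(v)$ for all $v$.

(iii) There is $\Delta\ge0$ with $0\le p(tv)-tp(v)\le(1-t)\Delta$ for all $v\in\R^m$ and $t\in[0,1]$.
\end{corollary}

\begin{proof}
By Proposition \ref{nec} we only have to derive (ii) from (iii). Let $M$ be the functional of Example \ref{maxinf} for a finite cover $\mathcal V$ of $U$ by nonempty open sets of diameter at most $1-\lambda_0$. For $v\ne0$, a set $V$ containing $v/|v|$ shows that $M(l_v)\ge\lambda_0|v|$. Define
\[
P(f)=\inf_{v\in\R^m}\big(p(v)+M(f-l_v)\big).
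\]
Then $P(l_v)=p(v)$ for all $v$, by the Lipschitz bound and $M(0)=0$. Also $P(f)\ge p(0)-\|f\|$, so $P$ is real-valued, and (P1) is inherited from $M$. For $0<t\le1$ we have
\[
P(tf)=\inf_v\big(p(tv)+tM(f-l_v)\big),
\]
which gives (P2). The case $t=0$ is the inequality $0\le p(0)\le\Delta$. For (P3), choose $v$ which attains the infimum for $f$ up to $\eps/2$, and apply (P3) for $M$ to $f-l_v$ and $\eps/2$. Now use Theorem \ref{main} with $P^-=P^+=P$.
\end{proof}

\begin{example}
Let $q:\R^m\to\R$ have Lipschitz constant less than $1$ and vanish for $|v|\ge r$. With $c=2r+2\sup|q|$ one has
\[
|q(tv)-tq(v)|\le(1-t)c\qquad\text{for all }v\in\R^m,\ t\in[0,1].
\]
For $|v|\le2r$ this follows from the Lipschitz bound. For $|v|>2r$ one has $q(v)=0$, and $q(tv)=0$ unless $t<\frac12$. Hence Corollary \ref{family} applies to $p=q+c$ with $\Delta=2c$.

For instance, let $m=1$, let $q$ be half the distance to the middle-third Cantor set on $[0,1]$, and let $q=0$ elsewhere. At each point of the Cantor set $q$ attains its minimum $0$, while for every $n$ it takes the value $3^{-n}/12$ within distance $3^{-n}/2$. So $q$ is not differentiable there. We obtain a smooth system with $U=[-1,1]$ such that, for $f(u)=u$, the function $v\mapsto P_{int}(vf)=P_{out}(vf)$ has uncountably many points of non-differentiability. For topological pressure of systems with finite entropy, convexity allows only countably many.
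\end{example}

\begin{remark}
Theorem \ref{main} does not cover continuous time, or the outer pressure of sets which are not strongly invariant. It does not extend to finite control ranges, where $P_{int}(0)\le\log\#U$ is a further restriction. The construction uses cutoff functions and says nothing about realization by analytic systems. We do not claim that dimension five is minimal.
\end{remark}

\end{document}
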